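# Round-Optimal Distributed Multiplicative Weights Methods for DCOP

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how many communication rounds are needed to solve the basic LP relaxation of a distributed constraint optimization problem. For $n$ agents with $k$ values each, the method of Hatano and Yoshida has error $O(n\sqrt{(\log k)/T})$ after $T$ rounds. We give a multiplicative weights method that sends the same kind of messages, has error $O(n(\log k)/T)$ on every graph, and certifies this error with a dual solution. We then prove a matching lower bound. For $T\le n/4$, the best error of any $T$-round algorithm is $\Theta(n\min\{1,\log(\min\{k,n/T\})/T\})$, even with unbounded messages and shared randomness. For large domains, we also characterize the best error on each individual network.

## Introduction

In a *distributed constraint optimization problem* (DCOP for short), agents on a graph choose values so as to minimize a sum of costs on the edges, and they can talk only to their neighbors. Exact solutions are out of reach on large networks, so it is natural to solve the basic linear programming (LP) relaxation instead. Hatano and Yoshida (2015) did so with a distributed multiplicative weights method called DMW-LP. If each agent has $k$ values and pays at most one, then DMW-LP reaches error $\epsilon n$ in $O(\epsilon^{-2}\log k)$ rounds, whatever the size and degrees of the graph.

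The same LP has been attacked by reductions to packing problems on bounded-degree graphs (Yoshida 2011), by smoothing of the dual (Jojic, Gould, and Koller 2010; Savchynskyy et al. 2011), and by accelerated message passing (Lee et al. 2020). Smoothing gives a $1/\epsilon$ dependence, but these guarantees do not retain the logarithmic dependence on $k$.

The closest work is on area convexity (Sherman 2017; Jambulapati, Sidford, and Tian 2019). It gives $O(\epsilon^{-1}\log k)$ iterations for a single transport problem (Jambulapati and Tian 2023). With a logarithmic inner loop, it gives the same count for Wasserstein barycenters, which correspond to a star with prescribed leaves (Dvinskikh and Tiapkin 2021). These analyses measure each cost function by its largest entry. In DCOP, the sum of these entries can be $\Theta(k)$ times the number of agents.

Round lower bounds are known for covering and packing problems (Kuhn, Moscibroda, and Wattenhofer 2016; Chang and Li 2023). They are stated in terms of the size or degree of the graph, and we know of none in terms of the domain size.

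In this paper, we settle the dependence on the number of rounds, the domain size, and the number of agents simultaneously.

Our first result is a method called DMW-Price. If agent $i$ has $d_i$ values and pays at most $s_i$, then after $T$ rounds its duality gap is at most
$$\frac{300}{T}\sum_i s_i\ln d_i$$
(Theorem 4). In the setting of Hatano and Yoshida, this squares their bound on the error per agent, up to a constant. The method has no inner communication loop and needs no global parameter. Its price rule comes from the area-convex regularizer. What is new is that one broadcast per iteration suffices, and that the error is charged to agents rather than edges.

Our second result is that $\Theta(\epsilon^{-1}\log k)$ rounds are necessary as well as sufficient. More precisely, we determine the optimal error up to an absolute constant for all $n$, $k$, and $T\le n/4$ (Theorem 11). The lower bound holds against all algorithms, on instances of maximum degree three that have an assignment of cost zero. It rests on a statement about arbitrary networks: for large domains, the best error is essentially the cost of cutting the network into pieces of diameter $\Theta(T)$ (Theorem 8 and Corollary 9).

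## Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The set of distributions on a finite set $D$ is $\triangle(D)$. The set of vertices within distance $r$ of a vertex $i$ is $B(i,r)$.

### Distributed Constraint Optimization Problems

An instance consists of a simple graph $G=([n],E)$, domains $D_i$ of size $d_i\ge2$, and a cost function $f_{ij}:D_i\times D_j\to\mathbb R_{\ge0}$ for each edge $ij$. We put $f_{ji}(b,a)=f_{ij}(a,b)$, $d=\prod_i d_i$, and $d_{\max}=\max_i d_i$. The neighbors of $i$ form the set $N(i)$.

Agent $i$ knows its incident cost functions and a number $s_i>0$ such that $\sum_{j\in N(i)}f_{ij}(x_i,x_j)\le s_i$ for every assignment $x$. Its neighbors are distinct variables, so this is equivalent to
$$\sum_{j\in N(i)}\max_{b\in D_j}f_{ij}(a,b)\le s_i\qquad\text{for all }a\in D_i.\tag{1}$$
An instance is *normalized* if $s_i=1$ for all $i$. This is the assumption of Hatano and Yoshida.

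For $p=(p_1,\dots,p_n)$ with $p_i\in\triangle(D_i)$, let $f_{ij}(p_i,p_j)$ be the least expectation of $f_{ij}$ over all couplings of $p_i$ and $p_j$. The *basic LP* minimizes the convex function
$$f(p)=\sum_{ij\in E}f_{ij}(p_i,p_j),$$
and we denote its optimum by $\mathrm{lp}$. Every $p$ gives an exactly feasible solution, as the ends of an edge can compute an optimal coupling.

In a *$T$-round algorithm*, agent $i$ outputs $p_i$ after $T$ synchronous exchanges with its neighbors. The *error* is $\mathbf E[f(p)]-\mathrm{lp}$. The *view* of $i$ consists of the edges with an endpoint in $B(i,T)$, together with their cost functions. The output of $i$ depends only on its view and on random bits. Conversely, any such function can be computed if message size is unrestricted. We call an algorithm *informed* if it is given $G$ in advance. Our lower bounds apply to informed algorithms with shared randomness.

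The guarantee that we improve is the following.

**Theorem 1 (Hatano and Yoshida 2015, Theorem 2 and Corollary 3).** *On a normalized instance, the output of DMW-LP after $T$ rounds has error $O(\sqrt{n\log d/T})$.*

As in that paper, agents compute with and transmit real numbers.

### The Multiplicative Weights Method

For $x\ge0$ and $x'>0$, let $\psi(x,x')=x\ln(x/x')-x+x'$, where $0\ln0=0$. The multiplicative update $p_a\propto p'_ae^{-\eta c_a}$ minimizes $\eta\sum_a c_ap_a+\sum_a\psi(p_a,p'_a)$ over the simplex. We use two facts about $\psi$:
$$\psi(x,x')\ge(\sqrt x-\sqrt{x'})^2,\tag{2}$$
$$(x-x')\ln(x'/x'')=\psi(x,x'')-\psi(x,x')-\psi(x',x'').\tag{3}$$
The first follows from $\ln\sqrt{x'/x}\le\sqrt{x'/x}-1$, and the second by expansion.

## DMW-Price: A Price-Based Method

In this section, each edge keeps its own joint distribution, and prices push its marginals toward the distributions of the agents. Isolated agents incur no cost, and we ignore them.

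### LP Formulation

Let $Z$ be the set of pairs $z=(p,\mu)$ with $p_i\in\triangle(D_i)$ and $\mu_{ij}\in\triangle(D_i\times D_j)$, with no consistency required. We write $\mu_{ji}(b,a)=\mu_{ij}(a,b)$.

The letter $\ell$ ranges over triples $(i,j,a)$ with $j\in N(i)$ and $a\in D_i$. We say that $\ell$ *belongs to* the edge $ij$, and we define
$$p_\ell=p_{i,a},\qquad q_\ell=\sum_{b}\mu_{ij}(a,b),\qquad d_\ell=d_i,\qquad w_\ell=\max_b f_{ij}(a,b)+\frac{s_i}{|N(i)|}.$$
All weights are positive, and (1) gives
$$\sum_{j\in N(i)}w_{i,j,a}\le2s_i.\tag{4}$$
This bound is the reason for letting the weights depend on $a$. Weighting an entropy coordinate by coordinate, as we do below, is an idea from multi-scale online learning (Bubeck et al. 2017).

Let $c(z)=\sum_{ij\in E}\sum_{a,b}\mu_{ij}(a,b)f_{ij}(a,b)$. For a real vector $y=(y_\ell)$, define
$$\mathcal L(z,y)=c(z)+\sum_\ell w_\ell y_\ell(p_\ell-q_\ell),\qquad \mathrm{lb}(y)=\min_{z\in Z}\mathcal L(z,y).$$
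Substituting an optimal LP solution shows that $\mathrm{lb}(y)\le\mathrm{lp}$. The minimum splits into one term for each agent and one for each edge.

The next lemma is a weighted form of the usual repair step in optimal transport (Altschuler, Weed, and Rigollet 2017).

**Lemma 2.** *Every $z=(p,\mu)\in Z$ satisfies $f(p)\le c(z)+\sum_\ell w_\ell(p_\ell-q_\ell)_+$.*

*Proof.* Fix an edge $ij$ and draw $(X,Y)$ from $\mu_{ij}$. By a maximal coupling, draw $X'$ given $X$ so that $X'$ has distribution $p_i$ and $\Pr[X'=a\ne X]=(p_{i,a}-q_{i,j,a})_+$ for every $a$. Draw $Y'$ given $Y$ in the same way. Then $(X',Y')$ couples $p_i$ and $p_j$. Since costs are nonnegative,
$$f_{ij}(X',Y')\le f_{ij}(X,Y)+w_{i,j,X'}\mathbf 1[X'\ne X]+w_{j,i,Y'}\mathbf 1[Y'\ne Y].$$
Take expectations and sum over the edges. □

### Computing Prices

Fix an index $\ell$ and drop it from the notation. Given positive numbers $p^t,q^t$ for $t\ge0$, put
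$$v^t=p^t-q^t,\qquad m^t=p^t+q^t,\qquad V^t=v^1+\dots+v^t,$$
with $V^0=0$. The *price* is the accumulated mismatch divided by the current mass, truncated to $[0,1]$:
$$y^t=\min\{1,(V^t/m^t)_+\}.\tag{5}$$
Thus $y^0=0$, and we also set $y^{-1}=0$. The price $y^t$ maximizes $yV^t-m^ty^2/2$ over $y\in[0,1]$. This mass-weighted quadratic is the one used by Jambulapati, Sidford, and Tian (2019), following Sherman (2017). We further define
$$\delta^t=y^t-y^{t-1},\qquad \gamma^t=\tfrac12\big((y^t)^2-(y^{t-1})^2\big),\qquad u^t=y^{t-1}+\delta^{t-1}.$$
Here $u^t$ is an extrapolated price in the style of Chambolle and Pock (2011), and $\gamma^t$ compensates for changes in the mass.

The following inequality does not require consecutive masses to be within a constant factor of each other. This matters because unequal weights can destroy such stability.

**Lemma 3.** *Let $\xi^t=(\sqrt{p^t},\sqrt{q^t})$ and $h_t=\|\xi^t-\xi^{t-1}\|_2$. For every $T\ge1$,*
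$$(V^T)_+\le\sum_{t=1}^T\big(u^tv^t+\gamma^{t-1}m^t\big)+40\sum_{t=1}^Th_t^2+2m^T.$$

*Proof.* The optimality of $y^{t-1}$ gives $(V^{t-1}-m^{t-1}y^{t-1})\delta^t\le0$. Also, $y^{t-1}\delta^t=\gamma^t-\frac12(\delta^t)^2$. Hence
$$y^tV^t-y^{t-1}V^{t-1}=y^tv^t+\delta^tV^{t-1}\le y^tv^t+\gamma^tm^{t-1}-\tfrac12m^{t-1}(\delta^t)^2.$$
By (5), $(V^T)_+-y^TV^T=m^Ty^T(1-y^T)\le m^T/4$. Summing over $t$, we obtain
$$(V^T)_+\le\frac{m^T}4+\sum_{t=1}^T\Big(y^tv^t+\gamma^tm^{t-1}-\tfrac12m^{t-1}(\delta^t)^2\Big).$$

For the rest of the proof, set $p^{T+1}=p^T$ and $q^{T+1}=q^T$. We have $y^t-u^t=\delta^t-\delta^{t-1}$ and $\delta^0=\gamma^0=0$. Summation by parts therefore gives
$$\sum_{t=1}^T(y^t-u^t)v^t=\sum_{t=1}^T\delta^t(v^t-v^{t+1})+\delta^Tv^T,$$
$$\sum_{t=1}^T(\gamma^tm^{t-1}-\gamma^{t-1}m^t)=\sum_{t=1}^T\gamma^t(m^{t-1}-m^{t+1})+\gamma^Tm^T.$$
The two boundary terms add up to at most $\frac32m^T$. Since $|\gamma^t|\le|\delta^t|\le1$, it remains to prove $\sum_{t=1}^TA_t\le40\sum_{t=1}^Th_t^2$, where
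$$A_t=|\delta^t|\big(|v^{t+1}-v^t|+|m^{t+1}-m^{t-1}|\big)-\tfrac12m^{t-1}(\delta^t)^2.$$

For any two times $t,t'$, the Cauchy–Schwarz inequality gives
$$|p^t-p^{t'}|+|q^t-q^{t'}|\le\|\xi^t-\xi^{t'}\|_2\,\|\xi^t+\xi^{t'}\|_2.$$
Put $r=\|\xi^{t-1}\|_2=\sqrt{m^{t-1}}$ and $\sigma=h_t+h_{t+1}$. Then
$$|v^{t+1}-v^t|\le h_{t+1}(2r+2h_t+h_{t+1})\le2r\sigma+\sigma^2,\qquad |m^{t+1}-m^{t-1}|\le2r\sigma+\sigma^2.$$
It follows that
$$A_t\le4\sigma r|\delta^t|-\tfrac12(r\delta^t)^2+2\sigma^2\le10\sigma^2\le20(h_t^2+h_{t+1}^2).$$
As $h_{T+1}=0$, summing completes the proof. □

### DMW-Price

The method starts from the point $z^0\in Z$ in which all distributions are uniform. Define a linear cost and a divergence by
$$C^t(z)=\mathcal L(z,u^t)+\sum_\ell w_\ell\gamma^{t-1}_\ell(p_\ell+q_\ell),$$
$$\mathcal D(z,z')=\sum_i2s_i\sum_a\psi(p_{i,a},p'_{i,a})+\sum_\ell w_\ell\psi(q_\ell,q'_\ell).$$
In round $t$, the agents choose
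$$z^t\in\arg\min_{z\in Z}\big\{C^t(z)+40\,\mathcal D(z,z^{t-1})\big\}.\tag{6}$$

This problem separates over agents and edges. Agent $i$ performs the multiplicative update
$$p^t_{i,a}\propto p^{t-1}_{i,a}\exp\Big(-\frac1{80s_i}\sum_{j\in N(i)}w_{i,j,a}\big(u^t_{i,j,a}+\gamma^{t-1}_{i,j,a}\big)\Big).\tag{7}$$
The distribution $\mu^t_{ij}$ minimizes the convex function
$$\sum_{a,b}\mu_{ij}(a,b)f_{ij}(a,b)+\sum_{\ell\text{ belonging to }ij}w_\ell\Big((\gamma_\ell^{t-1}-u_\ell^t)q_\ell+40\psi(q_\ell,q^{t-1}_\ell)\Big).\tag{8}$$
This local problem takes the place of the transport problem that DMW-LP solves on each edge. Corollary 6 gives an explicit alternative.

All marginals $q^t_\ell$ are positive. Otherwise, moving a small fraction $\theta$ toward the uniform distribution would decrease (8) by $\Omega(\theta\ln(1/\theta))-O(\theta)>0$. The marginals are also unique, because $\psi$ is strictly convex in its first argument. Hence the two ends of an edge compute the same marginals and prices without exchanging them.

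---

**Algorithm 1** DMW-Price (code for agent $i$)

**Input:** The incident cost functions and $s_i$.
**Output:** A distribution $\bar p_i$ and dual values $\hat y_{i,j,a}$.

1. Let $p_i^0$ and all $\mu_{ij}^0$ be uniform, and set all prices to zero.
2. **for** $t=1,\dots,T$ **do**
   - Compute $p_i^t$ by (7).
   - If $t\ge2$, **send** $p_i^t$ to all neighbors. If $t=1$, then $p_i^1$ is known to be uniform, so **send** $s_i/|N(i)|$ instead.
   - **receive** the messages of the neighbors.
   - For each $j\in N(i)$, compute $\mu_{ij}^t$ by minimizing (8), and update the prices belonging to $ij$ by (5).
3. **return** $\bar p_i=\frac1T\sum_{t=1}^Tp_i^t$ and $\hat y_{i,j,a}=\frac1T\big(\sum_{t=1}^Tu^t_{i,j,a}-40\ln d_i\big)$.

---

### A Proof of Convergence

**Theorem 4.** *For every instance and every $T\ge1$, the output of Algorithm 1 satisfies*
$$f(\bar p)-\mathrm{lp}\;\le\; f(\bar p)-\mathrm{lb}(\hat y)\;\le\;\frac{300}T\sum_{i}s_i\ln d_i.$$

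*Proof.* Put $S=\sum_is_i$, $\Lambda=\sum_is_i\ln d_i$, and $M(z)=\sum_\ell w_\ell(p_\ell+q_\ell)$. By (2) and (4),
$$\mathcal D(z,z')\ge\sum_\ell w_\ell\Big(\big(\sqrt{p_\ell}-\sqrt{p'_\ell}\big)^2+\big(\sqrt{q_\ell}-\sqrt{q'_\ell}\big)^2\Big).\tag{9}$$
Apply Lemma 2 to the average of $z^1,\dots,z^T$, and then Lemma 3 to each $\ell$. Together with (9), this gives
$$Tf(\bar p)\le\sum_{t=1}^Tc(z^t)+\sum_\ell w_\ell(V^T_\ell)_+\le\sum_{t=1}^T\big(C^t(z^t)+40\mathcal D(z^t,z^{t-1})\big)+2M(z^T).$$

Fix any $z=(p,\mu)\in Z$. At $z^t$, the objective of (6) has nonnegative derivative in the direction $z-z^t$. By (3), this says
$$C^t(z^t)+40\mathcal D(z^t,z^{t-1})\le C^t(z)+40\mathcal D(z,z^{t-1})-40\mathcal D(z,z^t).$$
Hence
$$Tf(\bar p)\le\sum_{t=1}^TC^t(z)+40\mathcal D(z,z^0)-40\mathcal D(z,z^T)+2M(z^T).$$

The term $M(z^T)$ cannot be bounded by (4) alone, since different edges at one agent may favor different values. We absorb it into the final divergence. The inequality $x'\le2x+2(\sqrt x-\sqrt{x'})^2$ and (9) give $M(z^T)\le2M(z)+2\mathcal D(z,z^T)$. Moreover, $\sum_{t=1}^T\gamma_\ell^{t-1}=\frac12(y_\ell^{T-1})^2\le\frac12$. With $\bar u=\frac1T\sum_{t=1}^Tu^t$, we obtain
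$$Tf(\bar p)\le T\mathcal L(z,\bar u)+\tfrac92M(z)+40\mathcal D(z,z^0).\tag{10}$$

For $x\in[0,1]$, we have $\psi(x,1/d_i)\le x(\ln d_i-1)+1/d_i$. By (4), it follows that
$$M(z)\le2S+\sum_\ell w_\ell q_\ell,\qquad \mathcal D(z,z^0)\le2\Lambda+2S+\sum_\ell w_\ell q_\ell(\ln d_\ell-1).\tag{11}$$
Substituting into (10) and dropping a nonpositive term gives
$$Tf(\bar p)\le T\mathcal L(z,\bar u)+40\sum_\ell w_\ell q_\ell\ln d_\ell+80\Lambda+89S.$$

The shift in the definition of $\hat y$ moves the remaining sum from the edges to the agents, where (4) applies:
$$T\mathcal L(z,\bar u)+40\sum_\ell w_\ell q_\ell\ln d_\ell=T\mathcal L(z,\hat y)+40\sum_\ell w_\ell p_\ell\ln d_\ell\le T\mathcal L(z,\hat y)+80\Lambda.$$
Since $S\le\Lambda/\ln2$, we conclude that $Tf(\bar p)\le T\mathcal L(z,\hat y)+300\Lambda$. Now minimize over $z$. □

**Corollary 5.** *On a normalized instance, DMW-Price has error at most $\min\{n/2,\;300(\ln d)/T\}$. In particular, $\lceil300\,\epsilon^{-1}\ln d_{\max}\rceil$ rounds give error at most $\epsilon n$.*

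*Proof.* By (1), every $p$ satisfies $\sum_{j\in N(i)}f_{ij}(p_i,p_j)\le1$ for all $i$, so $f(p)\le n/2$. The rest is Theorem 4. □

A minimum is at most the geometric mean, so this bound implies the rate of Theorem 1 for all parameters.

**Corollary 6.** *Let $\kappa^t_{ij}(a,b)$ be the coefficient of $\mu_{ij}(a,b)$ in $C^t$. Replace the minimization of (8) by*
$$\mu^t_{ij}(a,b)=\mu^{t-1}_{ij}(a,b)\exp\Big(-\frac{\kappa^t_{ij}(a,b)+\nu}{40(w_{i,j,a}+w_{j,i,b})}\Big),$$
*where $\nu$ is the unique real number that makes the entries sum to one. Replace $40\ln d_i$ by $80\ln d_{\max}$ in $\hat y$. Then $f(\bar p)-\mathrm{lb}(\hat y)\le400(\ln d_{\max})\sum_is_i/T$.*

*Proof.* This is (6) with the second sum in $\mathcal D$ replaced by
$$\sum_{ij\in E}\sum_{a,b}(w_{i,j,a}+w_{j,i,b})\,\psi\big(\mu_{ij}(a,b),\mu'_{ij}(a,b)\big).$$
By the log-sum inequality, the new divergence is at least the old one. Thus (9) holds, and (10) follows as before. Since $\mu^0_{ij}(a,b)=1/(d_id_j)$, the bound (11) holds with $2\ln d_{\max}$ in place of $\ln d_\ell$. The same calculation bounds $T$ times the gap by $80\Lambda+89S+160S\ln d_{\max}\le400S\ln d_{\max}$. □

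## Limits of Distributed Methods

In this section, we show that the rate of DMW-Price cannot be improved. Every domain is now $\{0,\dots,k-1\}$.

### DCOP Instances

A *network* is a graph $G$ with positive edge weights $\omega_e$. An instance *on* this network satisfies $0\le f_e\le\omega_e$ for every edge $e$. Informed algorithms also know $\omega$.

Our hard instances hide one globally good value among values that are good only locally. Given edge sets $E_1,\dots,E_{k-1}\subseteq E$ and $E_0=E$, define
$$f_e(a,b)=\begin{cases}0&\text{if }a=b\text{ and }e\in E_a,\\ \omega_e&\text{otherwise.}\end{cases}\tag{12}$$
The all-zero assignment has cost zero. We call an agent *confused* if, for some $a\ge1$, every edge in its view lies in $E_a$. For an edge $e=ij$, put
$$\alpha_e(p)=1-\sum_{a:\,e\in E_a}\min\{p_{i,a},p_{j,a}\}.$$

**Lemma 7.** *For every informed $T$-round algorithm, there is a solution $p$ with the following properties. Every confused agent $i$ has $p_{i,0}\le1/2$, and the algorithm has error at least $\sum_e\omega_e\alpha_e(p)$ on some instance obtained from (12) by renaming the values.*

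*Proof.* For a permutation $\pi$ of the values, define the instance $f^\pi$ by $f^\pi_e(\pi(a),\pi(b))=f_e(a,b)$. Let $p^\pi_{i,a}$ be the expected mass that agent $i$ puts on $\pi(a)$ when the input is $f^\pi$. Let $p$ be the average of $p^\pi$ over all $\pi$.

Each $f^\pi$ has optimum zero. By convexity, the average error over $\pi$ is at least $f(p)$. A coupling of $p_i$ and $p_j$ puts mass at most $\min\{p_{i,a},p_{j,a}\}$ on $(a,a)$, so $f(p)\ge\sum_e\omega_e\alpha_e(p)$.

Suppose that the view of $i$ lies in $E_a$ with $a\ge1$, and let $\tau$ exchange $0$ and $a$. Every cost function in this view is invariant under applying $\tau$ to both arguments. Hence $f^\pi$ and $f^{\pi\circ\tau}$ give $i$ the same view, and $p^{\pi\circ\tau}_{i,0}=p^\pi_{i,a}$. Averaging over $\pi$ gives $p_{i,0}=p_{i,a}$, so $p_{i,0}\le1/2$. □

### Bounds for a Given Network

Let $\mathrm{err}_{G,\omega}(k,T)$ be the infimum, over informed $T$-round algorithms, of the worst error on instances on $(G,\omega)$ with $k$ values.

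Let $\beta(R)$ be the least weight of an edge set $F$ such that any two vertices connected in $G-F$ are at distance at most $R$ in $G$. Its fractional version $\beta^*(R)$ is the minimum of $\sum_e\omega_e\lambda_e$ over lengths $\lambda_e\ge0$ under which every path whose ends are at distance more than $R$ in $G$ has length at least one.

**Theorem 8.** *For every network, every $k\ge2$, and every $T\ge1$,*
$$\mathrm{err}_{G,\omega}(k,T)\le\min\{\beta(T),\;600\,\beta^*(T)\ln k\}.$$
*If each component of $G$ can be covered by $k-1$ balls of radius $\rho$, then*
$$\mathrm{err}_{G,\omega}(k,T)\ge\tfrac14\,\beta(2T+2\rho+2),$$
*even on instances that have an assignment of cost zero.*

*Proof.* **The first upper bound.** Fix a set $F$ attaining $\beta(T)$. Each agent sees its whole component of $G-F$. It solves the LP of that component, using a common rule to break ties. The edges outside $F$ cost at most $\mathrm{lp}$ in total, and those in $F$ cost at most $\beta(T)$.

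**The second upper bound.** Fix lengths $\lambda$ attaining $\beta^*(T)$ and an integer $J\ge2$. Replace each edge $e=ij$ by a path of $L_e=\lceil J\lambda_e\rceil+1$ edges, whose new vertices have $k$ values. The last edge of the path carries $f_{ij}$, and the others carry $\omega_e\mathbf 1[a\ne b]$.

Copying $p_i$ along the path shows that the new LP optimum is at most $\mathrm{lp}$. Conversely, take any solution of the new LP and glue its optimal couplings along the path into a Markov chain $X_0,\dots,X_{L_e}$. We have
$$f_{ij}(X_0,X_{L_e})\le f_{ij}(X_{L_e-1},X_{L_e})+\omega_e\sum_{t=1}^{L_e-1}\mathbf 1[X_{t-1}\ne X_t].$$
Thus restricting a solution to the original agents does not increase its cost.

Run $J-1$ rounds of DMW-Price on the new instance, with $s_v$ equal to the total weight at $v$, where each edge on the path replacing $e$ has weight $\omega_e$. Then $\sum_vs_v=2\sum_e\omega_eL_e$. By Theorem 4, the error is at most
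$$\frac{600\ln k}{J-1}\sum_e\omega_e(J\lambda_e+2).$$
The output of an original agent $i$ can depend on $f_e$ only if an endpoint of $e$ is within $J-1$ steps of $i$ in the subdivided graph. That endpoint is joined to $i$ by a path of $\lambda$-length less than one, so it lies in $B(i,T)$. Therefore $i$ can compute its output from its $T$-round view in $G$. Let $J\to\infty$.

**The lower bound.** In each component, choose centers $o_1,\dots,o_{k-1}$ of covering balls, with repetitions allowed. Within that component, let $E_a$ consist of the edges with an endpoint in $B(o_a,\rho+T)$. Then every agent is confused. Take $p$ from Lemma 7.

We round $p$ to the nonzero values by the scheme of Kleinberg and Tardos (2002). Draw an infinite sequence of independent uniform pairs $(a,\theta)\in[k-1]\times[0,1]$. Agent $i$ *accepts* a pair if $\theta<p_{i,a}$, and it takes the value of the first pair that it accepts. This happens almost surely, since $p_{i,0}\le1/2$.

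Keep an edge $e$ if both ends take the same value $a$ and $e\in E_a$. Let $F$ be the set of all other edges. A component of $G-F$ that has an edge uses a single value $a$, and so it lies in $B(o_a,\rho+T+1)$. Hence $F$ has weight at least $\beta(2T+2\rho+2)$ almost surely.

For $e=ij$, put
$$W=\sum_{a\ge1:\,e\in E_a}\min\{p_{i,a},p_{j,a}\},\qquad U=\sum_{a\ge1}\max\{p_{i,a},p_{j,a}\}\ge\tfrac12.$$
By considering the first pair accepted by at least one end, we see that $e$ is kept with probability at least $W/U$. Since $1-\min\{p_{i,0},p_{j,0}\}=\alpha_e(p)+W$, we have
$$U\le(1-p_{i,0})+(1-p_{j,0})-W\le2\alpha_e(p)+W.$$
Thus $\Pr[e\in F]\le(U-W)/U\le4\alpha_e(p)$. Taking the expected weight of $F$ gives $\beta(2T+2\rho+2)\le4\sum_e\omega_e\alpha_e(p)$, and Lemma 7 finishes the proof. □

A class of graphs is *hyperfinite* if, for every $\epsilon>0$, each of its $n$-vertex graphs can be cut into components of size $O_\epsilon(1)$ by deleting at most $\epsilon n$ edges.

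**Corollary 9.** *For every network with $n$ agents and every $k>n$,*
$$\tfrac14\beta(2T+2)\le\mathrm{err}_{G,\omega}(k,T)\le\beta(T).$$
*Consider a class of graphs of maximum degree $\Delta$, with weights $1/\Delta$. Informed algorithms can reach error $\epsilon n$ on this class, for every $\epsilon>0$, in a number of rounds independent of $n$ and $k$ if and only if the class is hyperfinite.*

*Proof.* Take $\rho=0$ in Theorem 8, and recall that its upper bound holds for every $k$. When the degree is bounded, a connected set has bounded diameter in $G$ exactly when it has bounded size. □

### A Proof of Optimality

We apply Theorem 8 to subdivided graphs of large girth. Large girth is a standard obstruction to low-diameter partitions (Bartal 1996), and subdivision was used for round lower bounds by Chang and Li (2023).

**Theorem 10 (Erdős and Sachs 1963).** *For every integer $g\ge3$, there is a $3$-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices.*

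**Theorem 11.** *Let $k\ge2$ and $1\le T\le n/4$. On normalized instances with $n$ agents and $k$ values, the optimal worst-case error of a $T$-round algorithm is*
$$\Theta\left(n\cdot\min\left\{1,\ \frac{\ln\min\{k,\,n/T\}}{T}\right\}\right),$$
*with absolute constants. The upper bound is achieved deterministically without advance knowledge of the graph, and by DMW-Price when $k\le n/T$. The lower bound holds for informed randomized algorithms, on instances of maximum degree three that have an assignment of cost zero.*

*Proof.* Put $K=\min\{k,n/T\}\ge2$. In both lower-bound constructions, leftover agents are isolated.

**Lower bound for $K<2^8$.** Take $\lfloor n/(T+3)\rfloor\ge n/(8T)$ disjoint paths $i_0,\dots,i_{T+2}$ with weights $1/2$. Let $E_1$ contain every edge except the first edge of each path, and let $E_a=\emptyset$ for $a\ge2$. The last agent of each path is confused.

Take $p$ from Lemma 7. The first edge of a path has $\alpha_e(p)\ge1-p_{i_1,0}$. Each later edge $e=i_ti_{t+1}$ has $\alpha_e(p)\ge p_{i_t,0}-p_{i_{t+1},0}$. These bounds sum to $1-p_{i_{T+2},0}\ge1/2$. Hence the error is at least $n/(32T)$, which suffices because $\ln K=O(1)$.

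**Lower bound for $K\ge2^8$.** Put $g=\lfloor\log_2K\rfloor-4\ge4$ and $L=\lceil20T/g\rceil\le5T$. Theorem 10 gives a $3$-regular graph of girth at least $g$ on $n_0\le K/8$ vertices. Replace each edge by a path of $L$ edges. The resulting graph $Q$ has girth at least $gL$. It has $n_1$ vertices and $n_1+n_0/2$ edges, where
$$n_1\le\tfrac32n_0L\le\tfrac{15}{16}KT\le n.$$
Let $G$ consist of $\lfloor n/n_1\rfloor$ copies of $Q$ with weights $1/3$. All instances on this network are normalized.

Each copy is covered by $n_0\le k-1$ balls of radius $\rho=\lfloor L/2\rfloor$. For $R=2T+2\rho+2$, we have
$$2R+1\le2L+9T<\tfrac12gL+\tfrac12gL=gL.$$
Every ball of radius $R$ therefore induces a tree. So a set $F$ as in the definition of $\beta(R)$ leaves a forest, and it contains at least $n_0/2$ edges of each copy. By Theorem 8, the error is at least
$$\frac14\cdot\frac n{2n_1}\cdot\frac{n_0}6\ge\frac n{72L}.$$
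This is the claimed bound, since $L\le21\max\{1,T/g\}$ and $g\ge\frac38\log_2K$.

**Upper bound.** Corollary 5 gives the bounds $n/2$ and $300n(\ln k)/T$, and the first of these suffices when $T<6$. It remains to achieve $O(n\ln(n/T)/T)$ for $T\ge6$. We use the random partition of Calinescu, Karloff, and Rabani (2005), with a ball-growth estimate of the kind introduced by Fakcharoenphol, Rao, and Talwar (2004).

Let $r=\lfloor T/6\rfloor$. Choose a uniformly random order of the agents and, independently, a uniform radius $R\in\{r,\dots,2r-1\}$. Assign $i$ to the first agent of $B(i,R)$. Agents assigned to the same agent form a cluster. Each cluster solves the LP of its internal edges exactly, using a common rule to break ties. The output of $i$ is determined by its view, by $R$, and by the relative order on $B(i,3R)\subseteq B(i,T)$.

If the first agent of $B(i,R+1)$ lies in $B(i,R-1)$, then $i$ and all its neighbors are in one cluster. Thus the probability that $i$ has a neighbor in another cluster is at most
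$$\frac1r\sum_{R=r}^{2r-1}\Big(1-\frac{|B(i,R-1)|}{|B(i,R+1)|}\Big)\le\frac1r\sum_{R=r}^{2r-1}\ln\frac{|B(i,R+1)|}{|B(i,R-1)|}\le\frac2r\ln\frac{|B(i,2r)|}{|B(i,r-1)|}\le\frac2r\ln\frac nr.$$
The last step holds because $B(i,r-1)$ either is a whole component or has at least $r$ vertices.

The internal edges cost at most $\mathrm{lp}$ in total. By (1), the edges at any one agent cost at most one. The expected error is therefore at most $(2n/r)\ln(n/r)=O(n\ln(n/T)/T)$. Finally, each agent can compute its expected output from its view and return that instead. By convexity, this deterministic algorithm has no larger error. □

**Corollary 12.** *There is a constant $\epsilon_0>0$ such that, for all $k\ge2$ and $0<\epsilon\le\epsilon_0$, the number of rounds needed to guarantee error $\epsilon n$ on all normalized instances with $k$ values is $\Theta(\epsilon^{-1}\log k)$.*

*Proof.* Corollary 5 gives the upper bound. For $n=2kT$, Theorem 11 gives error at least $c_0n\min\{1,(\ln k)/T\}$ with an absolute constant $c_0>0$. If $\epsilon<c_0$, this forces $T\ge c_0\epsilon^{-1}\ln k$. □

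## Conclusions

DMW-Price reduces the number of rounds for the basic LP from $O(\epsilon^{-2}\log k)$ to $O(\epsilon^{-1}\log k)$, with each agent still broadcasting only its current distribution. No distributed algorithm improves this by more than a constant factor in the worst case. For large domains, the best error on a given network is determined by its low-diameter partitions, up to constant factors in the error and the diameter.

Our results are theoretical, and we have not optimized the constants or run experiments. Characterizing the best error on a given network for small domains remains open.
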